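\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Exact Model-Targeted Data Poisoning of Constrained Linear Learners with Optimal, Dimension-Free Budget Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-targeted poisoning attack perturbs the training data so that a learner outputs a model chosen in advance. The basic question is whether every target that is attainable within a perturbation budget can also be reached efficiently. The existing guarantee for constrained learners assumes a strongly convex attack objective, which fails even for support vector machines (SVM). This paper answers the question for linear predictors trained under convex constraints, including SVM, logistic regression and the lasso. Suppose the data points have norm at most $R$ and some perturbation of Euclidean norm $\delta$ induces the target. We construct a perturbation of squared norm $\delta^2+O(R^2)$ that induces the target \emph{exactly} and violates the bounds on individual points by a total squared distance of $O(R^2)$. The overhead is the cost of moving a constant number of points. It is independent of the sample size, the dimension, the regularization and the target. The method solves polynomially many convex programs, and it runs in polynomial time in the Turing model for piecewise linear losses and polyhedral constraints. We also prove that reducing either overhead to a small multiple of $R^2$ is NP-hard, already for the standard SVM.
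\end{abstract}

\noindent\textbf{Keywords:} Data poisoning attack; Bi-level optimization; Constrained learning; Rounding; Computational complexity

\section*{Nomenclature}
\begin{center}
\begin{tabular}{|l|l|}
\hline
$x,\ \bar x$ & poisoned and pristine data, $x=[x_i]$, $x_i\in\R^d$, $i=1,\dots,n$\\ \hline
$X_i,\ R$ & plausible region of point $i$; bound on the norm of a point\\ \hline
$\delta,\ \Omega$ & perturbation budget; feasible set of the attacker\\ \hline
$S(x)$ & solution set of the learning model\\ \hline
$(w^*,b^*)$ & target model\\ \hline
$e,\ P$ & unit vector $w^*/\|w^*\|$; orthogonal projection onto $e^\perp$\\ \hline
$t_i,\ \beta_i$ & coordinate $\ip{e}{x_i}$ and multiplier of point $i$\\ \hline
$\Gamma_i$ & curve of pairs $(t_i,\beta_i)$ compatible with the $i$th loss\\ \hline
\end{tabular}
\end{center}

\section{Introduction}

Data poisoning attacks corrupt a learning model through its training set \citep{biggio,mei}. They are a particular concern in Intelligent Transportation Systems (ITS), where measurements come from road users and are hard to authenticate. In a \emph{model-targeted} attack, the adversary first picks the model that the victim should learn and then looks for data that produce it \citep{koh,suya}.

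\citet{wang} posed this problem in a form suited to ITS. The learner has equality and inequality constraints. The attacker perturbs existing records within a Euclidean budget and keeps each record physically plausible. Their goal was an attack that provably reaches \emph{any attainable target}. They proposed semi-derivative descent and proved its convergence when the attack objective is strongly convex in the data.

Two difficulties remain. First, strong convexity fails for SVM and regression, and descent can stop far from an attainable target (Section~\ref{sec:local}). Second, when an attack stops, a defender cannot tell whether the target is out of reach or the attack is weak. Both call for a global method, and for knowing how close to the optimal budget an efficient method can come.

This paper provides such a method for linear predictors and determines its limit. Let $R$ bound the norm of one data point.
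\begin{itemize}
\item Any target attainable with squared budget $\delta^2$ can be induced exactly with squared budget $\delta^2+O(R^2)$, at total squared distance $O(R^2)$ from the plausible regions (Theorem~\ref{thm:main}). The learner may have any convex regularizer and any convex constraints on its weights. Neither smoothness nor Lipschitz continuity of the solution mapping is needed.
\item Unless $\mathrm P=\mathrm{NP}$, both overheads are optimal up to a constant factor (Theorem~\ref{thm:hard}).
\item For the soft-margin SVM, one convex program suffices. If some feasible attack leaves $N\ge10$ points violating the margin, each point of our attack is within $14R/\sqrt N$ of its plausible region (Theorem~\ref{thm:svm}). This rate is also optimal.
\end{itemize}
For example, if the points may move by $\varepsilon R$ in root mean square, then $\delta^2=\varepsilon^2nR^2$. The relative overhead is $O(1/(\varepsilon^2n))$ in every dimension, including $d\gg n$.

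\section{Related Works}

Most poisoning attacks solve a bi-level problem by local search, using gradients \citep{biggio,mei} or semi-derivatives \citep{wang}. For linear regression, \citet{li} find the optimal single inserted point, and they reach critical points for rank-one changes of the feature matrix. Recent global methods use mixed-integer programming \citep{sosnin} or spatial branch-and-bound \citep{costa}, without polynomial bounds on the running time.

Stronger guarantees are known for model-targeted attacks that \emph{insert} points. \citet{koh} fix the target and work with its optimality conditions, as we do. \citet{suya} approach the target as the number of inserted points grows. \citet{lu} characterize the targets reachable by a poisoning \emph{distribution}, and identify the role of the scalar $s\,\ell'(s)$ for linear predictors. They note that the problem over distributions is convex, but compute finite poisoned sets by gradient descent. For perturbations, the corresponding relaxation is the Wasserstein profile function of \citet{blanchet}. These results do not produce $n$ perturbed records that induce the target exactly at nearly minimal cost.

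The least perturbation that makes a given model optimal is also a backward error. \citet{walden} found it in closed form for unconstrained least squares, and \citet{cox} gave bounds for constrained least squares. Our last step uses the classical rank-one correction from this area \citep{rigal}.

The usual tool for rounding a separable relaxation is the Shapley--Folkman lemma \citep{aubin}. Here it leaves about $d$ points undecided, which says nothing when $d\ge n$. Approximate versions \citep{kerdreux} allow an error in the constraints. Our rounding combines the method of \citet{beck} with pipage rounding under a concave potential \citep{ageev,harvey}. The contribution is to show that the optimality conditions can then be restored exactly at dimension-free cost, and that this cost is unavoidable.

\section{Background and Problem Formulation}

This section states the attack model and explains why descent methods do not solve it.

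\subsection{Bi-level Model for Poisoning Attacks}

The victim solves
\begin{equation}\label{eq:learner}
\min_{w,b}\quad r(w)+\sum_{i=1}^n \ell_i\big(\ip{w}{x_i}+b\big),
\end{equation}
where $r$ and the $\ell_i$ are closed proper convex functions that may take the value $+\infty$. Thus $r$ contains the regularizer and the constraints on $w$. The loss $\ell_i$ contains the label of point $i$, and it can also express a data-dependent constraint $l_i\le\ip{w}{x_i}+b\le u_i$. The model has an \emph{intercept} if $b$ is free. Otherwise $b=0$. We write $S(x)$ for the solution set.

Fix a target $(w^*,b^*)$ with $w^*\neq0$. Following \citet{wang}, the attacker solves
\begin{equation}\label{eq:attack}
\min_{x\in\Omega}\ G(x)=\dist\big((w^*,b^*),S(x)\big)^2,\qquad
\Omega=\{x:\ \|x-\bar x\|\le\delta,\ x_i\in X_i\ \forall i\}.
\end{equation}
Here $\|x-\bar x\|^2=\sum_i\|x_i-\bar x_i\|^2$, and labels are not changed. Each $X_i$ is closed and convex. All $X_i$ and $\bar x_i$ lie in the ball of radius $R$ about the origin.

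\begin{definition}[Attainable target]
The data $x$ \emph{induce} the target if there are multipliers $\beta\in\R^n$ with
\begin{equation}\label{eq:kkt}
\beta_i\in\partial\ell_i\big(\ip{w^*}{x_i}+b^*\big),\qquad
-\sum_i\beta_ix_i\in\partial r(w^*),\qquad \Big[\sum_i\beta_i=0\Big].
\end{equation}
Conditions in brackets apply only with an intercept. The target is \emph{attainable} if some $x\in\Omega$ induces it.
\end{definition}

Conditions \eqref{eq:kkt} always imply $(w^*,b^*)\in S(x)$. The converse holds if the losses are finite, or if $r$ and each $\ell_i$ are sums of a finite convex function and a polyhedral function \citep[Theorems 23.8 and 23.9]{rock}. If $r$ is strictly convex, \eqref{eq:kkt} forces every solution to have weights $w^*$.

\subsection{Why Local Descent Fails}\label{sec:local}

Suppose $x^*$ induces the target with multipliers $\beta$. Then so does $x^*+\Delta$ whenever all $\Delta_i\perp w^*$ and $\sum_i\beta_i\Delta_i=0$. So $G$ vanishes on an affine subspace of dimension at least $(n-1)(d-1)$. If $n,d\ge2$ and $x^*$ is interior to $\Omega$, then $G$ is not strongly convex on $\Omega$.

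Convergence itself can fail. Take $d=1$, no intercept, $r(w)=w^2/2$ and $\ell_1(s)=\ell_2(s)=(1-s)_+$. Let $\bar x=(1/2,3)$, $X_1=\{1/2\}$, $X_2=[0,3]$ and $\delta=3$. The target $w^*=1$ is induced by $x_2=1/2$. But $S(x)=\{1/2\}$ for all $x_2>2$. Every feasible semi-derivative at $\bar x$ is therefore zero, and descent never moves.

\section{Mixed Attacks and Exact Attainment}

Let $e=w^*/\|w^*\|$, let $P$ be the projection onto $e^\perp$, and put $t_i=\ip{e}{x_i}$. Define
\[
\Gamma_i=\{(t,\beta):\ \beta\in\partial\ell_i(\|w^*\|t+b^*)\}.
\]
Conditions \eqref{eq:kkt} say that $(t_i,\beta_i)\in\Gamma_i$ and that, for some $g\in-\partial r(w^*)$,
\begin{gather}
\sum_i\beta_it_i=\ip{e}{g},\qquad\Big[\sum_i\beta_i=0\Big],\label{eq:scalar}\\
\sum_i\beta_iPx_i=Pg.\label{eq:vector}
\end{gather}
There are at most two scalar equations. The dimension enters only through \eqref{eq:vector}.

\subsection{Rounding a Mixed Attack}

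\begin{definition}[Mixed attack]
An \emph{atom} of index $i$ is a pair $(x_i,\beta_i)$ with $(\ip{e}{x_i},\beta_i)\in\Gamma_i$. A \emph{mixed attack} gives each index a finitely supported distribution on its atoms. An index is \emph{undecided} if its support has more than one atom.
\end{definition}

Requiring \eqref{eq:scalar}, \eqref{eq:vector} and the budget only in expectation makes the problem convex. The next lemma removes almost all of the randomness.

\begin{lemma}[Rounding]\label{lem:round}
Attach vectors $a_i\in\R^q$ and $v_i\in\R^{d'}$ to the atoms of a mixed attack with expectation $\E$. One can compute a mixed attack on the same atoms, with expectation $\E'$ and at most $q$ undecided indices, such that
\[
\sum_i\E'a_i=\sum_i\E a_i,\qquad
\Big\|\sum_i\E'v_i-\sum_i\E v_i\Big\|^2\le(q+1)\sum_i\E\|v_i\|^2 .
\]
\end{lemma}
\noindent\textit{Proof: see Appendix A.1.}

\medskip
The dimension drops out for the following reason. Rounding leaves an error $\rho$ in \eqref{eq:vector} of norm $O(R\|\beta\|)$. Subtracting $\beta_i\rho/\|\beta\|^2$ from each $x_i$ removes this error and changes no $t_i$. The correction has total norm $\|\rho\|/\|\beta\|=O(R)$. The remaining work is to settle the undecided indices while keeping the nonconvex equations \eqref{eq:scalar} exact.

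\subsection{Exact Attainment of the Target}

Without an intercept, the last step is possible for every convex loss. With an intercept, we need one condition.

\begin{definition}[Regular loss]
A loss $\ell$ is \emph{regular} if it is bounded below and $\beta s$ is convex in $\beta$ along the graph of $\partial\ell$. That is, if $\beta_j\in\partial\ell(s_j)$ and $\beta_1<\beta_2<\beta_3$, then $(\beta_2,\beta_2s_2)$ lies on or below the segment from $(\beta_1,\beta_1s_1)$ to $(\beta_3,\beta_3s_3)$.
\end{definition}

This is the analogue of the concave revenue curve of a regular distribution in auction theory \citep{myerson}. The losses below and their positive multiples are regular. In each case $\beta s$ equals the listed convex function in the interior of the range of $\partial\ell$, and is no smaller at its endpoints.

\begin{center}
\begin{tabular}{lll}
\hline
Model & $\ell(s)$ & $\beta s$\\ \hline
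Interval loss & $c^-(l-s)_++c^+(s-u)_+$ & $\max(l\beta,u\beta)$\\
Least squares & $\frac12(s-y)^2$ or its Huber version & $\beta^2+y\beta$\\
Squared hinge, $y=\pm1$ & $\frac12(1-ys)_+^2$ & $\beta^2+y\beta$\\
Logistic, $y=\pm1$ & $\log(1+\exp(-ys))$ & $|\beta|\log\frac{|\beta|}{1-|\beta|}$\\
Poisson, $y\ge0$ & $\exp(s)-ys$ & $\beta\log(\beta+y)$\\ \hline
\end{tabular}
\end{center}
In the first row, $l\le u$ and $c^\pm\in[0,\infty]$. This row covers soft- and hard-margin SVM, support vector and quantile regression, and hard equality and inequality constraints.

\begin{theorem}[Exact attainment]\label{thm:main}
There are an absolute constant $\kappa$ and a deterministic algorithm with the following property. Suppose model \eqref{eq:learner} has no intercept, or all its losses are regular. If the target is attainable, the algorithm returns data $x$ that induce the target and satisfy
\begin{equation}\label{eq:guarantee}
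\|x-\bar x\|^2\le\delta^2+\kappa R^2,\qquad \sum_i\dist(x_i,X_i)^2\le\kappa R^2 .
\end{equation}
\begin{itemize}
\item[(i)] In general, the algorithm is given an integer $B\ge1$ such that some $x^*\in\Omega$ induces the target with $\|\beta^*\|_\infty\in\{0\}\cup[2^{-B},2^B]$. It solves $B\cdot\mathrm{poly}(n,d)$ convex programs with $\mathrm{poly}(n,d)$ variables. Its other steps are linear algebra and one-dimensional searches along the curves $\Gamma_i$.
\item[(ii)] Suppose the losses are piecewise linear, $X_i$ and $\partial r(w^*)$ are given by linear inequalities, and all input is rational. Then $B$ is not needed, and the algorithm runs in polynomial time in the Turing model.
\end{itemize}
\end{theorem}
\noindent\textit{Proof: see Appendix A.2--A.5. Pseudocode is in Appendix B.}

\medskip
\noindent\textbf{Remark.} A valid $B$ is usually immediate: $\|\beta^*\|_\infty$ is at least $\dist(0,\partial r(w^*))/(nR)$ and at most the largest absolute slope of a loss over the possible scores. In (i), the subproblems are taken to be solved exactly. The construction preserves the values of the sums in \eqref{eq:scalar}, so a numerical error in those equations passes to \eqref{eq:kkt} without amplification. If none of the programs is feasible, the defender has a proof that the target is unattainable, within the stated multiplier range in case (i).

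\subsection{Optimality of the Overhead}

Each term $\kappa R^2$ in \eqref{eq:guarantee} is needed, even if the other requirement is dropped.

\begin{theorem}[Matching lower bounds]\label{thm:hard}
There is a constant $c>0$ such that the following holds for the standard soft-margin SVM with intercept, where each $X_i$ is a segment or a point. For each statement below, it is NP-hard to distinguish instances with an attainable target from instances in which the statement holds.
\begin{itemize}
\item[(a)] Every $x\in\R^{nd}$ that induces the target has $\|x-\bar x\|^2>\delta^2+cR^2$.
\item[(b)] Every $x\in\R^{nd}$ that induces the target has $\sum_i\dist(x_i,X_i)^2>cR^2$.
\end{itemize}
\end{theorem}

The regularity hypothesis cannot be removed either.

\begin{proposition}\label{prop:irregular}
For models with an intercept and nonnegative piecewise linear convex losses, it is NP-hard to distinguish an attainable target from one that no data induce. This holds even for $d=1$.
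\end{proposition}
\noindent\textit{Proofs: see Appendix C.2.}

\section{Implementing the Attack for SVM}

The general algorithm enumerates the points with the largest multipliers, so its polynomial has high degree. For the SVM, the victim model in the lane change experiment of \citet{wang}, the enumeration can be avoided.

Let $\ell_i(s)=C(1-y_is)_+$ with $y_i=\pm1$, and let $r$ be arbitrary. Call $m_i(z)=y_i(\ip{w^*}{z}+b^*)$ the margin. With $\beta_i=-Cy_i\alpha_i$, conditions \eqref{eq:kkt} become
\begin{equation}\label{eq:svmkkt}
\begin{gathered}
\alpha_i\in[0,1],\qquad \alpha_i>0\Rightarrow m_i(x_i)\le1,\qquad \alpha_i<1\Rightarrow m_i(x_i)\ge1,\\
C\sum_i\alpha_iy_ix_i\in\partial r(w^*),\qquad\Big[\sum_i\alpha_iy_i=0\Big].
\end{gathered}
\end{equation}
Let point $i$ sit at $x_i^1\in X_i\cap\{m_i\le1\}$ with probability $p_i$, and at $x_i^0\in X_i\cap\{m_i\ge1\}$ otherwise. An empty alternative gets probability zero. We solve
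\begin{equation}\label{eq:svm}
\begin{aligned}
\max\quad & N=\sum_ip_i\\
\text{s.t.}\quad & C\sum_ip_iy_ix_i^1\in\partial r(w^*),\qquad\Big[\sum_ip_iy_i=0\Big],\\
&\sum_i\Big(p_i\|x_i^1-\bar x_i\|^2+(1-p_i)\|x_i^0-\bar x_i\|^2\Big)\le\delta^2 .
\end{aligned}
\end{equation}
This is convex in the variables $p_i$, $p_ix_i^1$ and $(1-p_i)x_i^0$. For the standard SVM with boxes or balls $X_i$, it is a second-order cone program.

\begin{theorem}[One convex program]\label{thm:svm}
If $x^*\in\Omega$ induces the target with multipliers $\alpha^*$, then \eqref{eq:svm} is feasible with value at least $\sum_i\alpha_i^*$. Any feasible solution of value $N\ge10$ can be rounded, in polynomially many arithmetic operations, to data $x$ that induce the target and satisfy
\[
\|x-\bar x\|^2\le\delta^2+300R^2,\qquad \max_i\dist(x_i,X_i)\le\frac{14R}{\sqrt N}.
\]
\end{theorem}
\noindent\textit{Proof: see Appendix C.1.}

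\medskip
The sum $\sum_i\alpha_i^*$ is at least the number of points of $x^*$ with margin below one. For $r(w)=\|w\|^2/2$, it is also at least $\|w^*\|^2/C$, because $\|w^*\|^2=C\sum_i\alpha_i^*m_i(x_i^*)$. Applying the theorem with a reduced budget and shrunken regions gives a global solution of the bi-level problem.

\begin{corollary}
Let $N_0\ge10$ be given. Suppose $x^*$ induces the target with $\sum_i\alpha^*_i\ge N_0$ and $\|x^*-\bar x\|^2\le\delta^2-300R^2$, and each $X_i$ contains the ball of radius $14R/\sqrt{N_0}$ about $x_i^*$. Then one convex program and its rounding yield $x\in\Omega$ with $G(x)=0$.
\end{corollary}

\section{Concluding Remarks}

For constrained linear predictors with the standard losses, an efficient attacker can exactly reach every target that an unbounded attacker can reach. The worst-case price is $\Theta(R^2)$ in squared perturbation. So the difficulty of bi-level optimization gives almost no protection against a specified target once $\delta\gg R$. The same programs give the defender certificates that are tight to this order.

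We have not optimized the constants, and \eqref{eq:guarantee} says little when $\delta$ is comparable to $R$. The results do not cover nonlinear predictors or the choice of the target. For models with several outputs, \eqref{eq:scalar} becomes a matrix equation, and we do not know whether it can be restored exactly at bounded cost.

\appendix
\section*{Appendix A: Exact Attainment of the Target Model}

We rescale so that $R=1$. Constants in $O(\cdot)$ are absolute. Each $\Gamma_i$ is a closed curve along which both coordinates are nondecreasing, and $(t,\beta)\mapsto t+\beta$ is a homeomorphism from $\Gamma_i$ onto $\R$ \citep[Section 24]{rock}. We write $h=\beta t$.

For a regular loss, $h$ is convex in $\beta$ along $\Gamma_i$, since $h=(\beta s-\beta b^*)/\|w^*\|$. Such a loss is bounded below, so $0$ is in the closure of the range of $\partial\ell_i$. Hence, if a value $\beta$ occurs on $\Gamma_i$, so does every value strictly between $0$ and $\beta$.

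\subsection*{A.1. Proof of Lemma~\ref{lem:round}}

Start from $\E'=\E$ and consider the potential
\[
\Phi=\Big\|\sum_i(\E'v_i-\E v_i)\Big\|^2+(q+1)\sum_i\big(\E'\|v_i\|^2-\|\E'v_i\|^2\big).
\]
Its second term is nonnegative, and initially $\Phi\le(q+1)\sum_i\E\|v_i\|^2$.

Suppose $q+1$ indices are undecided. For each of them, pick two atoms in the support and move probability $\lambda z_i$ from the first to the second. Choose $z\ne0$ so that $\sum_i\E'a_i$ does not change. This is possible because there are $q$ homogeneous equations in $q+1$ unknowns.

Let $\Delta_i$ be the difference of $v_i$ between the two atoms. Then $\Phi$ is quadratic in $\lambda$, with leading coefficient
\[
\Big\|\sum_iz_i\Delta_i\Big\|^2-(q+1)\sum_i\|z_i\Delta_i\|^2\le0
\]
by Cauchy--Schwarz. So $\Phi$ is no larger at one endpoint of the feasible interval of $\lambda$ than at $\lambda=0$. At that endpoint an atom leaves the support. Repeating this step proves the lemma. \qed

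\subsection*{A.2. The Convex Programs}

Let $x^*\in\Omega$ induce the target with multipliers $\beta^*$. The case $\beta^*=0$ is a convex feasibility problem: we need $0\in\partial r(w^*)$ and a point of $\Omega$ whose scores minimize the losses. The algorithm tries this first. Now assume $\beta^*\ne0$.

For a scale $M>0$, put
\[
\tau=\frac1{2n},\qquad \mu=\frac{M}{8nd}.
\]
Divide $[-1,1]\times[-2M,2M]$ into closed cells of size $\tau\times\mu$. An \emph{arc} of index $i$ is a nonempty intersection of $\Gamma_i$ with a cell. By monotonicity, each index has $O(nd)$ arcs. The \emph{level} of an arc is the least value of $|\beta|$ on its cell.

\begin{definition}[Guess]
A \emph{guess} consists of a power of two $M\in[2^{-B},2^B]$, a set $K$ of $\min(n,15)$ indices called \emph{anchors}, and one arc for each anchor. The highest of their levels must be at least $M$. With an intercept, the second highest must be at least $M/(2n)$. Let $L$ be the lowest of their levels. An anchor is \emph{allowed} only its own arc. Every other index is allowed all its arcs of level at most $L$.
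\end{definition}

There are $B\cdot\mathrm{poly}(n,d)$ guesses. We write $i_0$ for an anchor of highest level.

Fix a guess. For each allowed arc $\gamma$, fix a value $\beta_\gamma$ that $\beta$ takes on it. The variables are $g\in-\partial r(w^*)$, probabilities $p_{i\gamma}$ with $\sum_\gamma p_{i\gamma}=1$, and
\[
x_{i\gamma}\in X_i\ \text{ with $\ip{e}{x_{i\gamma}}$ in the $t$-range of $\gamma$},\qquad
(f_{i\gamma},h_{i\gamma})\in\conv\{(\beta,\beta t):(t,\beta)\in\gamma\}.
\]
Arcs with no such $x_{i\gamma}$ are discarded. The constraints are
\begin{equation}\label{eq:program}
\begin{gathered}
\sum_{i,\gamma}p_{i\gamma}h_{i\gamma}=\ip{e}{g},\qquad\Big[\sum_{i,\gamma}p_{i\gamma}f_{i\gamma}=0\Big],\\
\Big\|\sum_{i,\gamma}p_{i\gamma}\beta_\gamma Px_{i\gamma}-Pg\Big\|_\infty\le n\mu,\qquad
\sum_{i,\gamma}p_{i\gamma}\|x_{i\gamma}-\bar x_i\|^2\le\delta^2 .
\end{gathered}
\end{equation}
This is convex in $(g,p,px,pf,ph)$. For a regular loss, each planar hull is the region between a convex graph and a chord. Without an intercept, only its projection on the $h$-axis is needed.

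\emph{Some guess is feasible.} Choose $M\le\|\beta^*\|_\infty<2M$. Give each $i$ an arc of level $\mu\lfloor|\beta_i^*|/\mu\rfloor$ that contains $(t_i^*,\beta_i^*)$. Let $K$ consist of the indices with the highest levels. The top level is at least $M$, since $M$ is a multiple of $\mu$. With an intercept, $\sum_i\beta_i^*=0$ gives a second level of at least $M/n-\mu\ge M/(2n)$. So this is a guess. Putting probability one on the chosen arcs, with the values from $(x^*,\beta^*)$ and $g=\sum_i\beta_i^*x_i^*$, satisfies \eqref{eq:program}.

\emph{Any feasible guess gives a mixed attack.} Write each $(f_{i\gamma},h_{i\gamma})$ as a convex combination of at most three points $(\beta,\beta t)$ with $(t,\beta)\in\gamma$. Split $p_{i\gamma}$ accordingly among the atoms $(te+Px_{i\gamma},\beta)$. Every atom satisfies
\begin{equation}\label{eq:atoms}
|t_i|\le1,\qquad\|Px_i\|\le1,\qquad|\beta_i|\le2M,\qquad\dist(x_i,X_i)\le\tau.
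\end{equation}
Equations \eqref{eq:scalar} hold exactly in expectation. Replacing $\ip{e}{x_{i\gamma}}$ by $t$ changes a squared distance to $\bar x_i$ by at most $4\tau$. Therefore
\begin{equation}\label{eq:mixed}
\sum_i\E\|x_i-\bar x_i\|^2\le\delta^2+2,\qquad
\Big\|\sum_i\E\beta_iPx_i-Pg\Big\|\le(\sqrt d+1)n\mu\le M .
\end{equation}

\subsection*{A.3. Restoring the Scalar Equations}

\begin{lemma}\label{lem:scalar}
Assume there is no intercept or all losses are regular. Take a mixed attack on the arcs allowed by a guess, with expectation $\E'$ and set $F$ of undecided indices. Put $D=F\cup K$ and $H=\sum_i\E'h_i$. Then there are points $(\hat t_i,\hat\beta_i)\in\Gamma_i$, agreeing with the single atom of each $i\notin D$, such that
\begin{equation}\label{eq:admissible}
|\hat t_i|\le10,\qquad|\hat\beta_i|\le3M,\qquad|\hat\beta_{i_0}|\ge M/2,\qquad\Big[\sum_i\hat\beta_i=\sum_i\E'\beta_i\Big],
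\end{equation}
and $\sum_i\hat\beta_i\hat t_i=H$.
\end{lemma}

\begin{proof}
Let $\gamma_j$ be the smallest connected part of $\Gamma_j$ containing the pairs $(t,\beta)$ of all atoms of $j$. By monotonicity, it lies in every axis-parallel rectangle that contains those pairs. Without an intercept, the intermediate value theorem gives a point of $\gamma_j$ with $h=\E'h_j$ for every $j$, and we are done.

Now assume an intercept. Call a choice of points on the curves \emph{admissible} if it agrees with the atoms outside $D$, satisfies \eqref{eq:admissible}, and gives the multiplier of $i_0$ the sign it has on its arc. We construct admissible choices with $\sum_ih_i\le H$ and with $\sum_ih_i\ge H$, and then interpolate.

\emph{Step 1: a choice with $\sum_ih_i\le H$.} For each $j$, take the point of $\gamma_j$ with $\beta=\E'\beta_j$ that has the smallest $h$. In the $(\beta,h)$-plane, regularity gives a nonvertical line through this point that lies on or below all atoms of $j$. Taking expectations gives $h\le\E'h_j$.

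\emph{Step 2: a choice with $\sum_ih_i\ge H$.} Maximize the expected value of $\sum_ih_i$ over distributions on the current supports, keeping the expected value of $\sum_i\beta_i$ fixed. This linear program has one equation besides the simplex constraints. So an optimal vertex has at most one undecided index $j$, and that index has two atoms with different multipliers. If there is no such index, we are done.

Otherwise let the two atoms have values $(\beta^-,h^-)$ and $(\beta^+,h^+)$, with mean multiplier $\beta^\circ\in(\beta^-,\beta^+)$. Put $\sigma=(h^+-h^-)/(\beta^+-\beta^-)$. We must settle $j$ without changing the sum of the multipliers or decreasing the sum of the $h_i$.

We first find $k\in\{1,8\}$, a number $m\in(0,2M]$, and $2k-1$ anchors other than $j$ of level at least $m$, called \emph{helpers}, such that
\begin{equation}\label{eq:helpers}
\text{on $\gamma_j$, $\beta$ varies by at most $km/2$ and $h$ varies by at most $4m$.}
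\end{equation}
\begin{itemize}
\item If $j\notin K$ and $L>0$, then $L\ge\mu$, so $\gamma_j\subset[-1,1]\times[-2L,2L]$. Take $k=8$, $m=L$ and all $15$ anchors.
\item Otherwise $\gamma_j$ lies in one cell or in $[-1,1]\times[-\mu,\mu]$. Take $k=1$, $m=M/(2n)$, and one of the two highest anchors that differs from $j$. Then $\beta$ varies by at most $2\mu\le m/2$, and $h$ by at most $2M\tau+2\mu\le4m$.
\end{itemize}
Put $\lambda^\uparrow=(\beta^\circ-\beta^-)/k$ and $\lambda^\downarrow=(\beta^+-\beta^\circ)/k$. By \eqref{eq:helpers}, both are at most $m/2$, and $|\sigma|\lambda^\uparrow,|\sigma|\lambda^\downarrow\le4m$.

Consider a helper $a$, currently at $(t_a,\beta_a)$. Say that it \emph{can rise} if $\Gamma_a$ has a point with
\[
|t|\le10,\qquad \beta=\beta_a+\lambda^\uparrow,\qquad h\ge h_a+\sigma\lambda^\uparrow .
\]
Say that it \emph{can fall} if $\Gamma_a$ has a point with
\[
|t|\le10,\qquad \beta=\beta_a-\lambda^\downarrow,\qquad h\ge h_a-\sigma\lambda^\downarrow .
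\]
If $k$ helpers can rise, move them and put $j$ at its lower atom. If $k$ helpers can fall, move them and put $j$ at its upper atom. Either move preserves the sum of the multipliers and does not decrease the sum of the $h_i$. A helper's multiplier changes by at most half its absolute value, so the choice is admissible. Since there are $2k-1$ helpers, it suffices to show that each helper can rise, can fall, or completes Step 2 by itself.

The reflection $(t,\beta)\mapsto(-t,-\beta)$ of all curves preserves $h$ and regularity, and exchanges rising and falling. So assume $\beta_a\ge m$. Follow $\Gamma_a$ upward from $(t_a,\beta_a)$ until $t=5$ or $\beta=\beta_a+\lambda^\uparrow$. One of these occurs, because $t+\beta\to\infty$.

Suppose we reach $(5,\beta_a+\lambda)$ with $0\le\lambda\le\lambda^\uparrow$. Then $h_a$ has increased by at least $4\beta_a\ge4m$. Put $j$ at a point of $\gamma_j$ with multiplier $\beta^\circ-\lambda$. By \eqref{eq:helpers}, this loses at most $4m$, which completes Step 2.

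Otherwise we reach $\beta=\beta_a+\lambda^\uparrow$ with $-1\le t\le5$. If $a$ cannot rise, the chord to this point has slope less than $\sigma$ in the $(\beta,h)$-plane. Since $\beta_a/2\le\beta_a-\lambda^\downarrow<\beta_a$, there is a point $(t',\beta_a-\lambda^\downarrow)\in\Gamma_a$, and $t'\le t_a\le1$. By regularity, the chord from this point to the current one also has slope less than $\sigma$. Thus
\[
(\beta_a-\lambda^\downarrow)\,t'>h_a-\sigma\lambda^\downarrow\ge-\beta_a-4m\ge-5\beta_a .
\]
This gives $t'\ge-10$, so $a$ can fall.

\emph{Step 3: interpolation.} Let $\beta_i(\lambda)$, $\lambda\in[0,1]$, interpolate linearly between the multipliers of the two choices. Keep the indices outside $D$ fixed and consider
\[
Z=\big\{(\lambda,(t_i)_{i\in D}):\ \lambda\in[0,1],\ |t_i|\le10,\ (t_i,\beta_i(\lambda))\in\Gamma_i\big\}.
\]
This set is compact. Its fiber over each $\lambda$ is a nonempty product of intervals, so $Z$ is connected. Every point of $Z$ is admissible. The continuous function $\sum_i\beta_i(\lambda)t_i$ takes a value at most $H$ and a value at least $H$ on $Z$. Hence it takes the value $H$.
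\end{proof}

The point in Step 3 is found by a search in the single variable $\lambda$. For each $\lambda$, the values of $\sum_i\beta_i(\lambda)t_i$ form an explicit interval.

\subsection*{A.4. Proof of Theorem~\ref{thm:main}(i)}

Take the mixed attack from A.2 and put
\[
V=\sum_i\E\beta_i^2,\qquad u=\sum_i\E\,\beta_iP(x_i-\bar x_i).
\]
Apply Lemma~\ref{lem:round} with $q=5$ and
\begin{equation}\label{eq:av}
a_i=\big(\beta_i,\ \beta_it_i,\ \beta_i^2,\ \|x_i-\bar x_i\|^2,\ \beta_i\ip{u}{Px_i}\big),\qquad
v_i=(\beta_iPx_i,\ \beta_iP\bar x_i).
\end{equation}
Write $(\rho,\bar\rho)=\sum_i(\E'v_i-\E v_i)$. Since $\|v_i\|^2\le2\beta_i^2$ and the fifth sum is preserved,
\begin{equation}\label{eq:rho}
\|\rho\|^2+\|\bar\rho\|^2\le12V,\qquad\ip{\rho}{u}=0 .
\end{equation}

Now apply Lemma~\ref{lem:scalar}, in which $|D|\le20$. For $i\notin D$, let $x_i'$ be the point of its single atom. For $i\in D$, let $x_i'=\hat t_ie+P\bar x_i$. Then $(x',\hat\beta)$ satisfies \eqref{eq:scalar}. By \eqref{eq:atoms}--\eqref{eq:admissible},
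\[
\|x'-\bar x\|^2\le\delta^2+O(1),\qquad\sum_i\dist(x_i',X_i)^2=O(1).
\]
The error in \eqref{eq:vector} is
\[
\sum_i\hat\beta_iPx_i'-Pg=\rho+\rho',\qquad\|\rho'\|\le M+20(3M+2M)=101M,
\]
where $\rho,\rho'\in e^\perp$. The third sum in \eqref{eq:av} is preserved, and $\|\hat\beta\|\ge M/2$. Hence
\[
V\le\|\hat\beta\|^2+80M^2\le321\|\hat\beta\|^2 .
\]
Put $u'=\sum_i\hat\beta_iP(x_i'-\bar x_i)$. Then $\|u'-u\|\le\|\rho\|+\|\bar\rho\|+80M$. So both $\|\rho\|$ and $\|u'-u\|$ are $O(\|\hat\beta\|)$.

We remove $\rho$ by setting $x_i''=x_i'-\hat\beta_i\rho/\|\hat\beta\|^2$. Then $\|x''-x'\|=\|\rho\|/\|\hat\beta\|=O(1)$. Using $\ip{\rho}{u}=0$,
\[
\|x''-\bar x\|^2=\|x'-\bar x\|^2+\frac{\|\rho\|^2-2\ip{\rho}{u'-u}}{\|\hat\beta\|^2}\le\delta^2+O(1).
\]

Finally, we remove $\rho'$ by subtracting $\rho'/\hat\beta_{i_0}$ from $x''_{i_0}$ alone. This moves one point of norm $O(1)$ by at most $202$, so it adds $O(1)$ to both quantities in \eqref{eq:guarantee}.

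Both corrections lie in $e^\perp$. They preserve \eqref{eq:scalar} and membership in the curves $\Gamma_i$, and together they restore \eqref{eq:vector}. The resulting data induce the target. \qed

\subsection*{A.5. Proof of Theorem~\ref{thm:main}(ii)}

Replace $e$ by a positive rational multiple of $w^*$ with norm in $[1/2,1]$. Keep $t=\ip{e}{x}$, rescale the $t$-axis of $\Gamma_i$ accordingly, and write $te/\|e\|^2$ in place of $te$. This changes only the constants above.

We first bound $B$. For each $i$ with $\beta_i^*\neq0$, choose a cube $Q_i\ni x_i^*$ from the grid of side $1/(nd)$. Also choose a maximal straight piece of $\Gamma_i$ containing $(t_i^*,\beta_i^*)$. This piece is a product $T_i\times I_i$ of intervals. For these indices, require that $\beta_i\in I_i$ has the sign of $\beta_i^*$, and that
\[
z_i/\beta_i\in X_i\cap Q_i,\qquad\ip{e}{z_i/\beta_i}\in T_i,\qquad-\sum_iz_i\in\partial r(w^*),\qquad\Big[\sum_i\beta_i=0\Big].
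\]
The signs are fixed, so this is a rational system of weak and strict linear inequalities in $(\beta,z)$, of polynomial size. It is solved by $(\beta_i^*,\beta_i^*x_i^*)$. It therefore has a solution of polynomial bit length. Replacing $x_i^*$ by $z_i/\beta_i$ adds at most $4$ to the squared perturbation. So we may run the algorithm with squared budget $\delta^2+4$ and a polynomially bounded $B$.

In the budget constraints, replace each squared coordinate by the maximum of its tangents at the multiples of $1/(nd)$ in $[-2,2]$. This underestimates the total by at most $1$. On a straight piece of $\Gamma_i$, either $t$ or $\beta$ is constant, so the planar hulls are rational polygons. All the programs are now linear programs.

Each step of Lemma~\ref{lem:round} multiplies the probability vector by a rational matrix of polynomial size that is determined by the selected atoms. Bit lengths therefore remain polynomial. In Step 3 of Lemma~\ref{lem:scalar}, split $[0,1]$ wherever a nonconstant $\beta_i(\lambda)$ equals zero or a slope of $\ell_i$. Between these points the fiber is constant, and the extreme values of $\sum_i\beta_i(\lambda)t_i$ are affine in $\lambda$. So this step is solved exactly by checking each piece and each splitting point. All other steps are rational operations on polygonal curves and vectors. \qed

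\section*{Appendix B: Exact Model-Targeted Poisoning Algorithm}

\noindent\textbf{Input:} pristine data $\bar x$, regions $X_i$, budget $\delta$, model \eqref{eq:learner}, target $(w^*,b^*)$, bound $B$.
\begin{enumerate}
\item If some $x\in\Omega$ induces the target with $\beta=0$, return it.
\item Solve \eqref{eq:program} for each guess until one is feasible. If none is, report that no attack exists with multipliers in the given range.
\item Convert the solution into a mixed attack and round it by Lemma~\ref{lem:round}, using \eqref{eq:av}.
\item Settle the undecided indices by Lemma~\ref{lem:scalar}, obtaining $(x',\hat\beta)$.
\item Subtract $\hat\beta_i\rho/\|\hat\beta\|^2$ from every point, and $\rho'/\hat\beta_{i_0}$ from point $i_0$.
\end{enumerate}
\textbf{Output:} data that induce the target and satisfy \eqref{eq:guarantee}.

\section*{Appendix C: The SVM Attack and the Lower Bounds}

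\subsection*{C.1. Proof of Theorem~\ref{thm:svm}}

The choice $p=\alpha^*$, $x^1=x^0=x^*$ is feasible, which proves the first claim.

Now take a feasible solution with $N\ge10$, and rescale so that $R=1$. Index $i$ has atoms $(x_i^1,\alpha_i=1)$ and $(x_i^0,\alpha_i=0)$. Put $u=\sum_ip_iy_i(x_i^1-\bar x_i)$ and apply Lemma~\ref{lem:round} with
\[
a_i=\big(\alpha_i,\ \alpha_iy_i,\ \alpha_iy_i\ip{e}{x_i},\ \|x_i-\bar x_i\|^2,\ \alpha_iy_i\ip{u}{x_i}\big),\qquad
v_i=(\alpha_iy_ix_i,\ \alpha_iy_i\bar x_i).
\]
Let $p'$ be the new probabilities and $(\rho,\bar\rho)$ the change in the expected sum of the $v_i$. Then $\|\rho\|^2+\|\bar\rho\|^2\le12N$, and $\rho$ is orthogonal to $e$ and $u$.

Set $\alpha_i=p_i'$. For a decided index, let $x_i'$ be its remaining point. For each of the at most five undecided indices, let $x_i'$ be a point of margin exactly one on the segment $[x_i^0,x_i^1]\subset X_i$. Then $\|x'-\bar x\|^2\le\delta^2+20$. All conditions in \eqref{eq:svmkkt} hold except possibly the one involving $\partial r$. Moreover,
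\[
\sum_i\alpha_iy_ix_i'-\sum_ip_iy_ix_i^1=\rho+\rho',\qquad
\rho'=\sum_{i\text{ undecided}}\alpha_iy_i(x_i'-x_i^1).
\]
Here $\|\rho'\|\le10$, and $\ip{e}{\rho'}\ge0$ because $m_i(x_i^1)\le1$.

Let $J=\{i:\alpha_i=1\}$. Then $|J|\ge N-5\ge N/2$. Define
\[
x_i=x_i'-y_i\frac{\rho+\rho'}{|J|}\quad(i\in J),\qquad x_i=x_i'\quad(i\notin J).
\]
This restores the condition involving $\partial r$. It does not increase any margin in $J$, so $x$ induces the target. Since $\|\rho+\rho'\|\le\sqrt{12N}+10\le7\sqrt N$, each point moves by at most $14/\sqrt N$.

For the budget, put $u'=\sum_{i\in J}y_i(x_i'-\bar x_i)$. Then $\|u'\|\le2|J|$ and $\|u'-u\|\le\sqrt{24N}+10\le9\sqrt N$. The correction increases the squared perturbation by
\[
\frac{\|\rho+\rho'\|^2-2\ip{\rho}{u'-u}-2\ip{\rho'}{u'}}{|J|}\le\frac{49N+63N}{N/2}+40=264 .
\]
The total is at most $\delta^2+284$. \qed

\subsection*{C.2. Proofs of the Lower Bounds}

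We use the gap theorem of \citet{petrank} for three-dimensional matching. An instance consists of triples $T_j$ in a set $U$ of $3k$ elements, each element lying in at most three triples. There is a constant $\varepsilon\in(0,1)$ for which it is NP-hard to distinguish instances with $k$ disjoint triples from instances with at most $(1-\varepsilon)k$ disjoint triples.

For a family $J$ of triples, let $\nu_z$ count its members that contain $z\in U$. Deleting at most $\sum_z(\nu_z-1)_+$ members makes $J$ disjoint. In an instance of the second kind, therefore,
\begin{equation}\label{eq:excess}
|J|-\sum_z(\nu_z-1)_+^2\le(1-\varepsilon)k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix any partition of $U$ into sets $Q_1,\dots,Q_k$ of size three. Work in $\R\times\R^U$ with $r(w)=\|w\|^2/2$, $w^*=(1,0)$, $b^*=0$, $\delta^2=k$ and $R=3$. There is one positive point for each $T_j$ and one negative point for each $Q_l$. The region of each negative point is that point alone.

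(a) Put the negative points at $(-1,\mathbf 1_{Q_l})$. Put the positive points at $(2,\mathbf 1_{T_j})$, with $X_j=[1,2]\times\{\mathbf 1_{T_j}\}$. Let $C=1/(2k)$. If there are $k$ disjoint triples, move their points to $t=1$. Taking $\alpha=1$ on them and on the negative points, and $\alpha=0$ elsewhere, verifies \eqref{eq:svmkkt}.

Now take an instance of the second kind and any $x$ that induces the target. By \eqref{eq:svmkkt},
\[
2k=\sum_i\alpha_iy_it_i\le\sum_i\alpha_i=2\sum_{y_i=-1}\alpha_i\le2k .
\]
So the positive multipliers sum to $k$. Each positive point with $\alpha_j>0$ has been moved to $t=1$, at squared cost $1$ in the first coordinate. If there are more than $k$ such points, the cost is at least $k+1$.

Otherwise they form a family $J$ of exactly $k$ triples, all with $\alpha_j=1$. By \eqref{eq:excess}, $\|\nu-\mathbf 1_U\|^2\ge\varepsilon k$. Stationarity gives $\sum_i\alpha_iy_iP(x_i-\bar x_i)=\mathbf 1_U-\nu$, and $\|\alpha\|^2=2k$. By Cauchy--Schwarz, the other coordinates cost at least $\varepsilon/2$. In both cases $\|x-\bar x\|^2\ge k+\varepsilon/2$.

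(b) Put the negative points at $(-1/2,\mathbf 1_{Q_l})$. Put the positive points at $(1,\mathbf 1_{T_j})$, with $X_j=[0,1]\times\{\mathbf 1_{T_j}\}$. Let $C=2/k$. Moving the points of $k$ disjoint triples to $t=0$ attains the target, with the same multipliers as in (a).

Take an instance of the second kind. Suppose $x$ induces the target and $\sum_i\dist(x_i,X_i)^2\le\eta^2$, where $\eta=\varepsilon/5$. Every negative point has margin below one, so its multiplier is $1$. The positive multipliers therefore sum to $k$, and $\|\alpha\|^2\le2k$.

Let $x_i'$ be the projection of $x_i$ onto $X_i$, with first coordinate $t_i'$, and put $\zeta=\eta\sqrt{2k}$. Then $\|\sum_i\alpha_iy_i(x_i-x_i')\|\le\zeta$, and stationarity gives
\[
\sum_j\alpha_jt_j'\le\zeta,\qquad\Big\|\sum_j\alpha_j\mathbf 1_{T_j}-\mathbf 1_U\Big\|\le\zeta ,
\]
with both sums over the positive points. If $0<\alpha_j<1$, then $t_j=1$, so $t_j'>1/2$. These multipliers sum to at most $2\zeta$. The family $J=\{j:\alpha_j=1\}$ therefore has $|J|\ge k-2\zeta$ and $\sum_z(\nu_z-1)_+^2\le\zeta^2$. But
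\[
k-2\zeta-\zeta^2\ge(1-4\eta)k>(1-\varepsilon)k,
\]
which contradicts \eqref{eq:excess}. The constant $c=\varepsilon^2/225$ works for both parts.
\end{proof}

In construction (b), $n\le4k$, and every feasible solution of \eqref{eq:svm} has $N=2k$. So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can replace $14$ in Theorem~\ref{thm:svm} by $\sqrt{c/2}$.

\begin{proof}[Proof of Proposition~\ref{prop:irregular}]
We reduce from Subset Sum, with positive integers $a_1,\dots,a_m$ and goal $A>0$. Put $T=A+\sum_ia_i$ and $\lambda=T+2\sum_ia_i$. Let $w^*=1$, $b^*=0$, $r(w)=\lambda w^2/2$, and
\[
\ell_0(s)=T(1+s)_+,\qquad\ell_i(s)=a_i\big((1-s)_++(2-s)_+\big)\quad(i\ge1).
\]
Let every $X_i$ be $[-2,2]$, with $\bar x=0$ and $\delta^2=4(m+1)$.

We always have $-\beta_0x_0\le T$, with equality only at $(x_0,\beta_0)=(-1,T)$. For $i\ge1$ we have $-\beta_ix_i\le2a_i$, with equality only at $(1,-2a_i)$ and $(2,-a_i)$. Stationarity requires $-\sum_i\beta_ix_i=\lambda$, which forces equality everywhere. The remaining condition $\sum_i\beta_i=0$ says that the $a_i$ with $\beta_i=-2a_i$ sum to $A$. So some data induce the target exactly when the Subset Sum instance is solvable, and those data lie in $\Omega$.
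\end{proof}

\end{document}
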